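# On the Exact Convergence Rate of Adam-Type Algorithms for Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam-type algorithms multiply a momentum direction by a coordinate-wise stepsize that may be any function of the observed gradients. Chen, Liu, Sun and Hong (2019) bounded their non-convex convergence rate through the total variation of this stepsize, assuming bounded gradients and non-increasing momentum. We prove an inequality that implies their bound, needs neither assumption, and charges only the part of the stepsize that is correlated with the noise.

The inequality gives exact worst-case rates. For stepsizes of order $\alpha$ whose logarithm moves by at most $\omega$ per iteration, the squared gradient norm after $T$ iterations has order $1/(\alpha T)+\alpha+\min\{\omega^2/(1-\beta_1),\,1-\beta_1\}$. For Adam with a fixed offset and bounded, smooth, independently sampled gradients, the last term is $(1-\max\{\beta_1,\beta_2\})^2$. Both results hold when $\alpha/(1-\beta_1)$ is below a constant, and both have matching lower bounds.

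## 1 Introduction

Most optimizers used in machine learning combine momentum with stepsizes computed from past gradients. AdaGrad (Duchi et al., 2011), Adam (Kingma & Ba, 2015) and AMSGrad (Reddi et al., 2018) all fit this description. Since the same samples determine the direction and the stepsize, the update is biased, and the bias can prevent convergence (Reddi et al., 2018).

Two main analyses cover arbitrary stepsize rules. Chen et al. (2019) control the bias by the total variation of the stepsizes. Guo et al. (2021) control it by the variance of the momentum, which is small when $\beta_1$ is close to one; see also Jiang et al. (2023). The first bound deteriorates as momentum grows, while the second gains nothing from slowly moving stepsizes. To our knowledge, the true size of the error has not been determined for the class, nor for Adam as a joint function of $\beta_1$ and $\beta_2$. Appendix 5.1 discusses further work.

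**Contributions.**

- **(Generality)** Theorem 3.1 holds for every stepsize rule and momentum schedule under finite variance. It implies the main bound of Chen et al. (2019).
- **(Insight)** Theorem 3.2 replaces the oscillation of the stepsize by the error in forecasting it one momentum window ahead.
- **(Tightness)** Theorems 3.3 and 3.4 give matching upper and lower bounds for the class and for Adam. With independent samples, Adam attains the rate $O(T^{-1/2})$ exactly when $\alpha\asymp T^{-1/2}$ and one of $1-\beta_1$, $1-\beta_2$ is $O(T^{-1/4})$. The two analyses above require $O(T^{-1/2})$.

**Notations.** Products, quotients and functions of vectors are element-wise, and $\|\cdot\|$ is the Euclidean norm. The $j$th coordinate of $u_t$ is $u_{t,j}$. Sums over time run from $1$ to $T$ unless indicated.

## 2 Preliminaries and Adam-Type Algorithms

We minimize $f:\mathbb R^d\to\mathbb R$ using stochastic gradients $g_t=G_t+\zeta_t$, where $G_t=\nabla f(x_t)$. They are adapted to a filtration $(\mathcal F_t)$ with $\mathcal F_0$ trivial, and $E_t$ denotes expectation given $\mathcal F_t$.

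> **Algorithm 1. Generalized Adam** (Chen et al., 2019)
>
> **S0.** Fix $x_1$, $m_0=0$, and deterministic $\alpha_t>0$, $\beta_{1,t}\in[0,1)$. For $t=1,\dots,T$:
>
> **S1.** $m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t$
>
> **S2.** $\hat v_t=h_t(g_1,\dots,g_t)>0$ and $\eta_t=\alpha_t/\sqrt{\hat v_t}$
>
> **S3.** $x_{t+1}=x_t-\eta_tm_t$

We call $\eta_t$ the *effective stepsize* and $\tau_t=1/(1-\beta_{1,t})$ the *momentum window*. For constant parameters we write $\alpha,\beta_1,\tau$.

Theorem 3.1 of Chen et al. (2019) assumes smooth $f$, independent noise, $\|g_t\|,\|G_t\|\le H$, bounded steps, and non-increasing $\beta_{1,t}\le\beta_1<1$. It gives

$$E\sum_t\langle\eta_t,G_t^2\rangle\le C\,E\Big[\sum_t\|\eta_tg_t\|^2+\sum_{t\ge2}\|\eta_t-\eta_{t-1}\|_1+\sum_{t\ge2}\|\eta_t-\eta_{t-1}\|^2\Big]+C' \tag{1}$$

with $C,C'$ independent of $T$. (Their last sum stops at $T-1$.) Table 1 compares the resulting *error floors*, meaning the part of the bound that remains when $\alpha\to0$ and $\alpha T\to\infty$.

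**Table 1.** Error floors when $\eta_t/\alpha$ stays in a fixed range. Here $\lambda=1-\max\{\beta_1,\beta_2\}$.

| Algorithm | From (1) | Guo et al. (2021) | This paper (exact order) |
|---|---|---|---|
| Any rule with log-increments at most $\omega\le1$ | $\frac{\omega}{1-\beta_1}$ | $1-\beta_1$ | $\min\{\frac{\omega^2}{1-\beta_1},1-\beta_1\}$ |
| Adam | $\frac{1-\beta_2}{1-\beta_1}$ | $1-\beta_1$ | $\lambda^2$ for independent samples; $\frac{\lambda^2}{1-\beta_1}$ for martingale noise |

Put $\pi_{t,k}=\prod_{l=k+1}^t\beta_{1,l}$ and $w_{t,k}=(1-\beta_{1,k})\pi_{t,k}$, with $w_{t,0}=0$. Then $m_t=\sum_{k\le t}w_{t,k}g_k$ and $\sum_{k\le t}w_{t,k}=1-\pi_{t,0}$. Define

$$e_t=\sum_{k\le t}w_{t,k}\zeta_k,\qquad \tilde\eta_k=\sum_{t=k}^Tw_{t,k}\eta_t,\qquad R_t=\sum_{u=t+1}^T\pi_{u,t}\eta_u .$$

Thus $e_t$ is the noise in the momentum, $\tilde\eta_k$ is the total weight with which $g_k$ enters the trajectory, and $R_tm_t$ is the movement that $m_t$ has yet to cause.

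## 3 Convergence Analysis for Generalized Adam

A sample $g_k$ stays in the momentum for many iterations, and it can influence every stepsize applied to it during that time. We therefore work with $\tilde\eta_k$, although it depends on the future.

**Assumptions**

- **A1:** $\nabla f$ is $L$-Lipschitz and $f(x_1)-\inf f\le\Delta$.
- **A2:** $E_{t-1}\zeta_t=0$, $E_{t-1}\|\zeta_t\|^2\le\sigma^2$ and $E_{t-1}\zeta_{t,j}^2\le\sigma_j^2$.
- **A3:** Either each $\eta_t$ is a bounded random vector, or the gradients are bounded and each $\eta_t$ is integrable.

In A2 one may always take $\sigma_j=\sigma$, or $\sigma^2=\sum_j\sigma_j^2$. Assumption A3 only ensures that expectations exist.

**Theorem 3.1.** *Assume A1–A3, and let $V_k=E_{k-1}\tilde\eta_k$ and $b_k=E_{k-1}[\tilde\eta_k\zeta_k]$. Then*

$$E\sum_k\langle\tilde\eta_k,G_k^2\rangle\le2\Delta+L\mathcal A+\mathcal B, \tag{2}$$

*where*

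$$\mathcal A=E\sum_t\|\eta_tm_t\|\big(\|\eta_tm_t\|+2\|R_tm_t\|\big),\qquad \mathcal B=E\sum_k\big\|b_k^2/V_k\big\|_1 .$$

**Proof:** See Appendix 5.2.2. ∎

**Corollary 3.1.** *Assume A1–A2, $\|g_t\|,\|G_t\|\le H$, and non-increasing $\beta_{1,t}\le\beta_1<1$. Then (1) holds with $C=C(L,H,\beta_1)$ and $C'=2\Delta+CE\|\eta_1\|_1$. No bound on the steps is needed.*

**Proof:** See Appendix 5.2.3. ∎

To turn (2) into a rate we use the condition of Guo et al. (2021).

- **A4:** $\alpha_t/\kappa\le\eta_{t,j}\le\alpha_t$ for all $t,j$.

After rescaling $\alpha_t$, this says that $\hat v_t$ is bounded above and away from zero. Define the *forecast errors*

$$J_j(s,t)=E\log\frac{E_s\eta_{t,j}}{\eta_{t,j}},\qquad U_t=\sum_{s=0}^{t-1}(w_{t,s+1}-w_{t,s})\sum_j\sigma_j^2J_j(s,t).$$

By Jensen's inequality $J_j(s,t)\ge0$, with equality when $\eta_{t,j}$ is known at time $s$.

**Theorem 3.2.** *Assume A1, A2 and A4. Suppose that $\tau_{t+1}\le\tau_t+1$, that $\alpha_t\tau_t$ is non-increasing, and that $12\kappa L\alpha_1\tau_1\le1$. Then*

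$$\min_{t\le T}E\|G_t\|^2\le4\kappa\,\frac{\Delta+3L\sigma^2\sum_t\alpha_t^2+\sum_t\alpha_tU_t}{\sum_t\alpha_t(1-\pi_{t,0})}. \tag{3}$$

**Proof:** See Appendix 5.2.4. ∎

The condition $\tau_{t+1}\le\tau_t+1$ admits every non-increasing momentum schedule, and also $1-\beta_{1,t}=t^{-a}$ for $0<a\le1$.

### 3.1 Explanation of convergence conditions

Take constant $\beta_1$ and $\sigma^2=\sum_j\sigma_j^2$. Let $\Gamma$ be geometric on $\{1,2,\dots\}$ with mean $\tau$. The numbers $\tau(w_{t,s+1}-w_{t,s})$ form the law of $(t-\Gamma)_+$, so

$$U_t=\frac1\tau\sum_j\sigma_j^2\,E_\Gamma J_j\big((t-\Gamma)_+,t\big),\qquad E\Gamma^2\le2\tau^2. \tag{4}$$

Combining (4) with the bounds on $J_j$ in Lemma 5.3 gives the following.

- **(Predictable oscillation)** Deterministic effective stepsizes have $U_t=0$, however large their total variation. If $\eta_t$ ignores the latest $n$ gradients, as in AdaShift (Zhou et al., 2019), then $U_t\le\sigma^2\beta_1^n(\log\kappa)/\tau$.
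- **(Slow oscillation)** If $\log\eta_{t,j}$ moves by at most $\omega$ per iteration from a deterministic $\eta_0$, then $U_t\le\sigma^2\omega^2\tau$. The corresponding term in (1) is linear in $\omega$.
- **(Fast oscillation)** Every rule satisfies $U_t\le\sigma^2(\log\kappa)/\tau$. This is the effect found by Guo et al. (2021).

### 3.2 Tightness of the rate bound

Fix $\alpha$, $\beta_1$, $\kappa\ge2$, $\omega\ge0$ and $d\ge2$. Consider all rules that satisfy A4 and $|\log(\eta_{t,j}/\eta_{t-1,j})|\le\omega$ for $t\ge1$, with some deterministic $\eta_0$. Let $\mathcal E$ be the supremum of $\min_{t\le T}E\|G_t\|^2$ over these rules and over all problems satisfying A1–A2 with $\sum_j\sigma_j^2\le\sigma^2$.

**Theorem 3.3.** *Let $12\kappa L\alpha\tau\le1$ and $\psi=\min\{\omega^2\tau,1/\tau\}$. There is an absolute constant $c>0$ such that, for every $T$,*

$$\mathcal E\le\min\Big\{2L\Delta,\ 8\kappa\Big(\frac{\Delta}{\alpha T}+3L\sigma^2\alpha+\sigma^2\psi\log(e\kappa)\Big)\Big\},$$

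$$\mathcal E\ge c\min\Big\{L\Delta,\ \frac{\kappa\Delta}{\alpha T}+L\sigma^2\alpha+\kappa\sigma^2\psi\Big\}.$$

*The lower bound uses only bounded gradients and i.i.d. additive noise.*

**Proof:** See Appendix 5.3.2. ∎

For fixed $\kappa$, the bounds agree in all other parameters. The floor is not monotone in the momentum. For $0<\omega\le1$, it rises from order $\omega^2$ at $\tau=1$ to order $\omega$ at $\tau=1/\omega$, and then falls. Hence a floor of order $\omega$ occurs only when the stepsize and the momentum move on the same time scale.

### 3.3 Convergence of Adam

Consider Adam with constant parameters and offset $\epsilon>0$:

$$v_0=0,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \hat v_t=v_t+\epsilon^2 .$$

We use two noise models.

- **(M)** *Martingale noise:* $E_{t-1}g_t=G_t$ and $\|g_t\|\le H$.
- **(S)** *Independent samples:* $g_t=F(x_t,\xi_t)$ with independent $\xi_t$, where $EF(x,\xi_t)=\nabla f(x)$, $\|F\|\le H$, and each $F(\cdot,\xi)$ is $L$-Lipschitz.

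Model (S) is a special case of (M). With bounded gradients, it includes independent additive noise and finite sums with smooth components sampled with replacement. Let $\mathcal E_{\rm M}$ and $\mathcal E_{\rm S}$ be the suprema of $\min_{t\le T}E\|G_t\|^2$ over the problems satisfying A1 in each model.

**Theorem 3.4.** *Let $\lambda=1-\max\{\beta_1,\beta_2\}$. For all $d,T\ge1$, all $\beta_1,\beta_2\in[0,1)$ and all $\alpha\le c_0(1-\beta_1)$,*

$$\mathcal E_{\rm S}\asymp\min\Big\{1,\frac1{\alpha T}\Big\}+\alpha+\lambda^2,\qquad \mathcal E_{\rm M}\asymp\min\Big\{1,\frac1{\alpha T}\Big\}+\alpha+\frac{\lambda^2}{1-\beta_1}.$$

*The constant $c_0>0$ and the implied constants depend only on $L,\Delta,H,\epsilon$.*

**Proof:** See Appendix 5.3.3. ∎

In this range of stepsizes, $\mathcal E_{\rm S}=O(T^{-1/2})$ if and only if $\alpha\asymp T^{-1/2}$ and $\lambda=O(T^{-1/4})$. No relation such as $\beta_1<\sqrt{\beta_2}$ is needed. The two noise models have different rates: when $\beta_1=\beta_2=\beta$, the floor is $(1-\beta)^2$ under (S) and $1-\beta$ under (M).

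## 4 Conclusion and Discussion

We replaced the total variation of the effective stepsizes by the squared covariance between each gradient and the total weight it receives. This strengthens the theorem of Chen et al. (2019) and gives exact rates for the Adam-type class and for Adam.

The exactness has limits. Theorem 3.3 leaves a factor $\kappa$ in its second term and a factor $\log\kappa$ in its third. Theorem 3.4 is not uniform as $\epsilon\to0$. Both require $\alpha\tau$ to be small, although Theorem 3.1 does not. The sharp joint dependence on $\beta_1$, $\beta_2$ and $\epsilon$ is not settled here.

## 5 Appendix

### 5.1 Related Work

*Analyses of Adam.* Défossez et al. (2022), B. Wang et al. (2023) and Hong & Lin (2024) obtain optimal or nearly optimal rates with $1-\beta_2$ of order $1/T$. Li et al. (2023) take $1-\beta_1$ of order $T^{-1/2}$. Jin et al. (2026) find sharp heavy-tailed rates for $\beta_2=1-1/T$ and fixed $\beta_1$. Several of these works allow unbounded gradients or a vanishing offset, which Theorem 3.4 does not. That theorem instead covers all $(\beta_1,\beta_2)$ with matching lower bounds.

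*Error floors.* Zhang et al. (2022) prove convergence to a neighborhood of stationarity for large $\beta_2$. Guo et al. (2021) and Jiang et al. (2023) do so for large $\beta_1$, and allow the variance to grow with the gradient. Dereich & Jentzen (2024) describe Adam's bias through a modified vector field. The result closest to Theorem 3.4 is that of Dereich & Jentzen (2026). They prove an upper bound with floor $(1-\beta_2)^2$ for RMSprop ($\beta_1=0$), uniformly in $\epsilon$, under a Polyak–Łojasiewicz inequality and non-degenerate i.i.d. samples. Fang et al. (2026) treat general random preconditioners for normalized methods.

*Techniques.* For deterministic stepsizes, $\tilde\eta_k$ is the averaged learning rate of R. Wang et al. (2024), and identity (5) below corresponds to their coupled trajectory. We apply it to random stepsizes. Pairing $g_k$ with $G_k$ inside the momentum appears in Défossez et al. (2022), and absorbing the bias by Young's inequality appears in Ward et al. (2019). Freezing the iterate is standard in stochastic approximation (Benveniste et al., 1990). The skewed noise in Appendix 5.3.3 follows the idea of Reddi et al. (2018).

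### 5.2 Convergence proof for Generalized Adam

#### 5.2.1 Proof of Auxiliary Lemmas

**Lemma 5.1.** *Under A1, on every trajectory,*

$$\sum_t\langle G_t,\tilde\eta_tg_t\rangle\le\Delta+\frac L2\sum_t\|\eta_tm_t\|\big(\|\eta_tm_t\|+2\|R_tm_t\|\big).$$

**Proof.** By definition, $\tilde\eta_t=(1-\beta_{1,t})(\eta_t+R_t)$ and $R_{t-1}=\beta_{1,t}(\eta_t+R_t)$. Multiplying S1 by $\eta_t+R_t$ gives

$$\eta_tm_t=\tilde\eta_tg_t+R_{t-1}m_{t-1}-R_tm_t. \tag{5}$$

Since $m_0=0$ and $R_T=0$, summation by parts yields

$$\sum_t\langle G_t,\tilde\eta_tg_t\rangle=\sum_t\langle G_t,\eta_tm_t\rangle-\sum_t\langle G_{t+1}-G_t,R_tm_t\rangle .$$

By smoothness, the first sum on the right is at most $\Delta+\frac L2\sum_t\|\eta_tm_t\|^2$. In the second, use $\|G_{t+1}-G_t\|\le L\|\eta_tm_t\|$. ∎

**Lemma 5.2.** *Under A2 and A4, $\mathcal B\le2\sum_t\alpha_tU_t$.*

**Proof.** Fix a coordinate $j$ and omit it from the vectors. Let $M_k^t=E_k\eta_t\in(0,\alpha_t]$. Then

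$$b_k=\sum_{t\ge k}w_{t,k}E_{k-1}\big[(M_k^t-M_{k-1}^t)\zeta_k\big],\qquad V_k=\sum_{t\ge k}w_{t,k}M_{k-1}^t .$$

Apply Cauchy–Schwarz to the sum over $t$ and then to $E_{k-1}$:

$$\frac{b_k^2}{V_k}\le\sigma_j^2\sum_{t\ge k}w_{t,k}\frac{E_{k-1}(M_k^t-M_{k-1}^t)^2}{M_{k-1}^t}.$$

For $x,y\in(0,\alpha_t]$,

$$\frac yx-1-\log\frac yx=\int_x^y\frac{u-x}{xu}\,du\ge\frac{(y-x)^2}{2\alpha_tx}.$$

Take $x=M_{k-1}^t$ and $y=M_k^t$, so that $E[y/x]=1$. This gives

$$E\frac{b_k^2}{V_k}\le2\sigma_j^2\sum_{t\ge k}\alpha_tw_{t,k}\big(J_j(k-1,t)-J_j(k,t)\big).$$

Sum by parts in $k$, using $J_j(t,t)=0$ and $w_{t,0}=0$. Then sum over $j$. ∎

**Lemma 5.3.** *Under A4 the following hold.*

1. *$J_j(s,t)\le\log\kappa$.*
2. *If $|\log(\eta_{t,j}/\eta_{s,j})|\le a$, then $J_j(s,t)\le a^2/2$.*
3. *$J_j(s,t)\le(\kappa/\alpha_t)^2E(\eta_{t,j}-P)^2$ for every $\mathcal F_s$-measurable $P$.*

**Proof.** Part 1 is immediate. Hoeffding's lemma states that $\log Ee^X-EX\le a^2/2$ when $X$ lies in an interval of length $2a$. Applying it to $\log\eta_{t,j}$ given $\mathcal F_s$ proves part 2.

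For part 3, let $M=E_s\eta_{t,j}$ and $z=\eta_{t,j}/M$. Then $J_j(s,t)=E[z-1-\log z]$. Since $\log z\ge1-1/z$, this is at most $E[(\eta_{t,j}-M)^2/(\eta_{t,j}M)]$. Finally, $\eta_{t,j}M\ge(\alpha_t/\kappa)^2$, and $M$ is the best mean-square forecast. ∎

#### 5.2.2 Proof of Theorem 3.1

If each $\eta_t$ is bounded, induction shows that $G_t$ and $g_t$ are square integrable. So in both cases of A3 the left side of Lemma 5.1 is integrable. Since $G_k$ is $\mathcal F_{k-1}$-measurable, Young's inequality gives

$$E_{k-1}\langle G_k,\tilde\eta_kg_k\rangle=\langle V_k,G_k^2\rangle+\langle G_k,b_k\rangle\ge\tfrac12\langle V_k,G_k^2\rangle-\tfrac12\|b_k^2/V_k\|_1 .$$

Moreover, $E\langle V_k,G_k^2\rangle=E\langle\tilde\eta_k,G_k^2\rangle$. Taking expectations in Lemma 5.1 proves (2). ∎

#### 5.2.3 Proof of Corollary 3.1

Set $\eta_0=0$, $\delta_t=\eta_t-\eta_{t-1}$, $D=\sum_t\|\delta_t\|_1$ and $\tau=1/(1-\beta_1)$. We may assume $ED<\infty$, so A3 holds.

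Let $\rho_k=\sum_{t\ge k}w_{t,k}$. Monotonicity of $\beta_{1,t}$ gives $\rho_k\le1$. Also $\sum_k(1-\rho_k)=\sum_t\pi_{t,0}\le\tau$. From $w_{t,k}\le\beta_1^{t-k}$ we obtain

$$\sum_k\|\tilde\eta_k-\rho_k\eta_{k-1}\|_1\le\sum_l\|\delta_l\|_1\sum_{k\le l\le t}\beta_1^{t-k}\le\tau^2D .$$

As $\|\eta_{k-1}\|_1\le D$, it follows that $\sum_k\|\tilde\eta_k-\eta_k\|_1\le3\tau^2D$. The left sides of (1) and (2) therefore differ by at most $3H^2\tau^2ED$.

Next, $|b_k|\le2HV_k$ and $b_k=E_{k-1}[(\tilde\eta_k-\rho_k\eta_{k-1})\zeta_k]$. Hence $\mathcal B\le4H^2\tau^2ED$.

Finally, $\|\eta_ug_k\|\le\|\eta_kg_k\|+H\sum_{l=k+1}^u\|\delta_l\|$. Summing over $k\le t\le u$ with weights $\beta_1^{u-k}$ gives

$$\|\eta_tm_t\|+\|R_tm_t\|\le\tau\sum_{k\le t}\beta_1^{t-k}\|\eta_kg_k\|+H\tau^2\sum_{l\ge2}\beta_1^{|t-l|}\|\delta_l\| .$$

By Young's convolution inequality,

$$\mathcal A\le2\tau^4E\sum_t\|\eta_tg_t\|^2+8H^2\tau^6E\sum_{t\ge2}\|\delta_t\|^2 .$$

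Substituting these estimates into (2) gives (1). ∎

#### 5.2.4 Proof of Theorem 3.2

Let $S_t=\sum_{k\le t}w_{t,k}E\|G_k\|^2$. The left side of (2) is at least $\kappa^{-1}\sum_t\alpha_tS_t$.

For $1\le k<t$ we have $w_{t,k}=w_{t,k+1}(\tau_{k+1}-1)/\tau_k\le w_{t,k+1}$. Thus $\sum_kw_{t,k}^2\le w_{t,t}=1/\tau_t$. Orthogonality of the noise and Jensen's inequality give

$$E\|e_t\|^2\le\sigma^2/\tau_t,\qquad E\|m_t\|^2\le2\sigma^2/\tau_t+2S_t. \tag{6}$$

For $u>t$ we have $\alpha_u\le\alpha_t\tau_t(1-\beta_{1,u})$. Therefore

$$R_{t,j}\le\alpha_t\tau_t\sum_{u>t}(\pi_{u-1,t}-\pi_{u,t})\le\alpha_t\tau_t,$$

and so

$$L\mathcal A\le3L\sum_t\alpha_t^2\tau_tE\|m_t\|^2\le6L\sigma^2\sum_t\alpha_t^2+\frac1{2\kappa}\sum_t\alpha_tS_t .$$

Theorem 3.1 now gives

$$\sum_t\alpha_tS_t\le\kappa\Big(4\Delta+12L\sigma^2\sum_t\alpha_t^2+2\mathcal B\Big). \tag{7}$$

Apply Lemma 5.2 and $S_t\ge(1-\pi_{t,0})\min_{k\le T}E\|G_k\|^2$. ∎

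### 5.3 Proof of the exact rates

#### 5.3.1 Proof of Auxiliary Lemmas

From now on $\alpha$ and $\beta_1$ are constant, $r_1,r_2,\dots$ are independent uniform signs, and $\chi(u)=\max\{-1,\min\{1,u\}\}$. We use two standard facts.

- A linear combination $W$ of the signs satisfies $EW^4\le3(EW^2)^2$. The Paley–Zygmund inequality then gives $P(W^2\ge EW^2/2)\ge1/12$.
- (Efron–Stein) A function $Z$ of independent inputs satisfies $\operatorname{Var}Z\le\frac12\sum_kE(Z-Z^{(k)})^2$, where $Z^{(k)}$ resamples input $k$. For signs, one may flip the input and replace $\frac12$ by $\frac14$.

Let $\phi'$ equal $0$ on $(-\infty,-3\Delta/2]$, equal $1$ on $[-\Delta/2,\infty)$, and be linear in between. For $\|p\|^2\le L\Delta$, the function $f_p(x)=\phi(\langle p,x\rangle)$ with $x_1=0$ satisfies A1. Its gradient lies on the segment from $0$ to $p$, and equals $p$ when $\langle p,x\rangle\ge-\Delta/2$.

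The first lemma shows that an upward drift keeps the iterates in this region.

**Lemma 5.4.** *Let $0<\theta\le\mu$ and $\mu^2\tau\le K\le\Delta/(24\alpha)$. Suppose that a run on $f_p$ satisfies, for all $n\ge1$,*

$$\langle p,x_{n+1}\rangle\ge\alpha\theta(Z_n-\mu n/2),\qquad EZ_n\ge\mu(n-6\tau),\qquad \operatorname{Var}Z_n\le Kn .$$

*Then $E\|G_t\|^2\ge\|p\|^2/2$ for every $t$.*

**Proof.** We have $G_1=p$. For $n\ge1$, put $Y=\alpha\theta(Z_n-\mu n/2)$ and $\nu=\alpha\theta\mu n/2$. Then $EY\ge\nu-6\alpha K\ge\nu-\Delta/4$ and $\operatorname{Var}Y\le2\nu\alpha K\le\nu\Delta/12$. Since $(\nu+\Delta/4)^2\ge\nu\Delta$, Chebyshev's inequality gives $P(Y<-\Delta/2)\le1/12$. ∎

The second lemma produces the error of order $\alpha$.

**Lemma 5.5.** *Let $K\ge1$, $4L\alpha\tau\le1$, $\theta^2=\min\{L\Delta,L\alpha\sigma^2\}/(36K^4)$ and $\ell=3K\theta/L$. In dimension one, take $f'(x)=\theta\chi(Lx/\theta)$, $x_1=\ell$ and $\zeta_t=\sigma r_t$. Suppose that $|\eta_tm_t-\eta_t^0e_t|\le K\alpha\theta$ for deterministic $\eta_t^0\ge\alpha/K$. Then A1 holds and $EG_t^2\ge\theta^2/24$ for every $t$.*

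**Proof.** The initial gap is at most $\theta\ell\le\Delta$. Let $n_0=\lceil1/(L\alpha)\rceil\in[4\tau,2/(L\alpha)]$. Over at most $n_0$ steps, replacing $\eta_tm_t$ by $\eta_t^0e_t$ changes the displacement by at most $2K\theta/L\le\ell-\theta/L$. Also $|f'(x)|=\theta$ whenever $|x|\ge\theta/L$.

If $n<n_0$, the symmetric variable $\sum_{t\le n}\eta_t^0e_t$ is non-positive with probability at least $1/2$. On that event $x_{n+1}\ge\theta/L$.

If $n\ge n_0$, put $s=n-n_0$. Up to the error above, $x_{n+1}=X+W$, where $X$ depends only on $r_1,\dots,r_s$ and

$$W=-\sigma\sum_{k=s+1}^n\Big(\sum_{t=k}^nw_{t,k}\eta_t^0\Big)r_k .$$

Its second moment satisfies

$$EW^2\ge\frac{\sigma^2\alpha^2}{K^2}\sum_{i=1}^{n_0}(1-\beta_1^i)^2\ge\frac{\sigma^2\alpha^2}{K^2}(n_0-2\tau)\ge\frac{\alpha\sigma^2}{2K^2L}\ge2\ell^2 .$$

Since $W$ is symmetric and independent of $X$, with probability at least $1/24$ we have $|W|\ge\ell$ and $XW\ge0$. On that event $|x_{n+1}|\ge\theta/L$. ∎

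The third lemma constructs a slowly moving process that is correlated with the momentum.

**Lemma 5.6.** *For $\beta'\in[0,1)$, let $q=(1-\beta')/(1-\beta_1\beta')$, $N_0=y_0=0$, and*

$$N_t=\beta_1N_{t-1}+r_t/\sqrt\tau,\qquad y_t=\beta'y_{t-1}+(1-\beta')\chi(N_t).$$

1. *The numbers $q_t=E[y_tN_t]$ are non-negative, and $\sum_{t\le n}q_t\ge q(n-5\tau)/4$.*
2. *Let $\zeta_t=a_tr_t$, where either $a_t\equiv\sigma$ or $a_t\equiv\sigma\sqrt{(2+\chi(N_{t-1}))/3}$. Fix $i\in\{0,1\}$ and let $\Phi_t=\varphi_t(y_{t-i})$, where each deterministic $\varphi_t$ is $\Lambda$-Lipschitz and bounded by $\Lambda$ on the range of $y_{t-i}$. Then $\operatorname{Var}\sum_{t\le n}\Phi_te_t\le7\Lambda^2\sigma^2n$.*

**Proof.** *Part 1.* We have $EN_t^2=(1-\beta_1^{2t})/(1+\beta_1)\le1$, so $EN_t^4\le3EN_t^2$. From $u^2-u^4/6\le u\chi(u)\le u^2$ we get

$$(1-\beta_1^t)/4\le E[N_t\chi(N_t)]\le1 .$$

The recursion $q_t=\beta_1\beta'q_{t-1}+(1-\beta')E[N_t\chi(N_t)]$ now gives $0\le q_t\le q$. Summing it yields

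$$\sum_{t\le n}q_t\ge\frac{q(n-\tau)}4-\frac{q_n}{1-\beta_1\beta'}\ge\frac{q(n-5\tau)}4 .$$

*Part 2.* Flip $r_k$, and mark the new variables with primes. For $t\ge k$ we have $|N_t-N_t'|=2\beta_1^{t-k}/\sqrt\tau$. Thus the differences $|y_t-y_t'|$ have deterministic bounds whose sum is at most $2\sqrt\tau$. Also $|a_u-a_u'|\le\sigma\beta_1^{u-1-k}/\sqrt\tau$ for $u>k$, and

$$e_t-e_t'=2w_{t,k}\zeta_k+\sum_{k<u\le t}w_{t,u}(a_u-a_u')r_u .$$

The terms of the last sum are orthogonal. Hence

$$\sum_{t\ge k}\|e_t-e_t'\|_{L^2}\le2\sigma+\sigma\sum_{l\ge1}\frac{\beta_1^{l-1}}\tau\sqrt{\frac l\tau}=2\sigma+\sigma E\sqrt{\Gamma/\tau}\le3\sigma .$$

Write $\Phi_te_t-\Phi_t'e_t'=(\Phi_t-\Phi_t')e_t+\Phi_t'(e_t-e_t')$ and use $\|e_t\|_{L^2}\le\sigma/\sqrt\tau$. The flip changes $\sum_{t\le n}\Phi_te_t$ by at most $5\Lambda\sigma$ in $L^2$. Efron–Stein completes the proof. ∎

#### 5.3.2 Proof of Theorem 3.3

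*Upper bound.* Assumption A1 gives $\|G_1\|^2\le2L\Delta$. This settles the case $T<2\tau$, where $8\kappa\Delta/(\alpha T)\ge2L\Delta$. For $T\ge2\tau$, the denominator in (3) is at least $\alpha T/2$. By (4) and Lemma 5.3,

$$U_t\le\sigma^2\min\{\omega^2\tau,(\log\kappa)/\tau\}\le\sigma^2\psi\log(e\kappa).$$

Substitute this into (3).

*Lower bound.* It suffices to obtain each of the three terms separately, truncated at $L\Delta$. Unused coordinates have zero gradient and a constant stepsize.

For the first term, run $\eta_t=\alpha/\kappa$ without noise on $f_p$, with $\|p\|^2=\min\{L\Delta,\kappa\Delta/(2\alpha T)\}$. Then $\langle p,x_t\rangle\ge-\Delta/2$, and hence $G_t=p$, for all $t\le T$.

For the second term, apply Lemma 5.5 with $\eta_t=\eta_t^0=\alpha$ and $K=1$. If $7\sigma^2>\Delta/(24\alpha)$, this already gives a constant multiple of $L\Delta$. We may therefore assume $7\sigma^2\le\Delta/(24\alpha)$, and also $\omega\sigma>0$.

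For the third term, use Lemma 5.6 with $\beta'=\beta_1$, so that $q\in[1/2,1]$. Set

$$\gamma=\min\{1,\omega\tau\},\qquad \mu=\frac{\gamma\sigma q}{16\sqrt\tau}\ge\frac{\sigma\sqrt\psi}{32},\qquad \theta=\min\Big\{\frac\mu4,\sqrt{\frac{L\Delta}{1+\kappa}}\Big\}.$$

Take $f_p$ with $p=(\theta,\theta\sqrt\kappa,0,\dots,0)$, and add noise $\sigma r_t$ to the first coordinate only. Since $\theta<\sigma$, the rule can read $r_t$ from the sign of $g_{t,1}$. Let it choose

$$\eta_{t,1}=\alpha(3-\gamma y_t)/4,\qquad \eta_{t,2}=\alpha/\kappa .$$

Then $\eta_{t,1}\in[\alpha/2,\alpha]$. Because $|y_t-y_{t-1}|\le2/\tau$, its logarithm moves by at most $\gamma/\tau\le\omega$ per iteration. So the rule belongs to the class.

Let $Z_n=-\alpha^{-1}\sum_{t\le n}\eta_{t,1}e_{t,1}$, where $e_{t,1}=\sigma N_t/\sqrt\tau$. Lemma 5.6 gives $EZ_n\ge\mu(n-5\tau)$ and $\operatorname{Var}Z_n\le7\sigma^2n$. From $m_{t,1}\le e_{t,1}+\theta$ and $m_{t,2}\le\theta\sqrt\kappa$ we obtain

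$$\langle p,x_{n+1}\rangle\ge\alpha\theta(Z_n-2\theta n)\ge\alpha\theta(Z_n-\mu n/2).$$

Lemma 5.4 with $K=7\sigma^2$ shows that, for every $t$,

$$E\|G_t\|^2\ge(1+\kappa)\theta^2/2\ge c\min\{L\Delta,\kappa\sigma^2\psi\}.\qquad∎$$

#### 5.3.3 Proof of Theorem 3.4

Here $c,C>0$ depend only on $L,\Delta,H,\epsilon$, and $c_0\le1$ is sufficiently small. Write $\eta_t=\alpha\Psi(v_t)$ with $\Psi(v)=(v+\epsilon^2)^{-1/2}$. On $[0,H^2]$, both $\Psi$ and $-\Psi'$ lie in $[c,C]$. With $q=(1-\beta_2)/(1-\beta_1\beta_2)$, we have

$$\frac\lambda2\le\frac q\tau=\frac{(1-\beta_1)(1-\beta_2)}{1-\beta_1\beta_2}\le\lambda . \tag{8}$$

The error never exceeds $H^2$, so for the upper bounds we may assume $T\ge2\tau$. Theorem 3.2 and (7) apply with $\alpha/\epsilon$ in place of $\alpha_t$, with $\kappa=\sqrt{1+H^2/\epsilon^2}$, and with $\sigma=\sigma_j=H$.

*Upper bound under (M).* Since $\|g_t^2\|_1$ and $\|v_t\|_1$ are at most $H^2$,

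$$\|v_t-v_s\|\le2H^2\min\{1,(1-\beta_2)(t-s)\}.$$

Lemma 5.3(3) with $P=\alpha\Psi(v_{s,j})$, together with (4), gives

$$U_t\le C\min\{1/\tau,(1-\beta_2)^2\tau\}=C\tau\lambda^2 .$$

Now apply (3).

*Upper bound under (S).* Take $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$ and fix $k$. Let $v_t^\circ$ be the second moment computed from the gradients

$$g_1,\dots,g_{k-1},\ 0,\ F(x_k,\xi_{k+1}),\ F(x_k,\xi_{k+2}),\dots$$

Given $\mathcal F_{k-1}$, it is independent of $\xi_k$, so $E_{k-1}[\Psi(v_t^\circ)\zeta_k]=0$. The Lipschitz property of $F$ gives, for $t\ge k$,

$$\|v_t-v_t^\circ\|\le H^2(1-\beta_2)\beta_2^{t-k}+2HL\sum_{u=k}^{t-1}\|x_{u+1}-x_u\| .$$

Multiply by $w_{t,k}$, sum over $t$, and use (8):

$$\|b_k\|\le C\alpha\Big(\lambda+\alpha E_{k-1}\sum_{u=k}^T\beta_1^{u-k}\|m_u\|\Big).$$

Let $\rho_k=1-\beta_1^{T-k+1}$, so that $V_{k,j}\ge c\alpha\rho_k$. For $k\le T-\tau$ we have $\rho_k\ge1/2$. Each of the at most $2\tau$ remaining indices contributes at most $C\alpha$ to $\mathcal B$, because $\|b_k\|\le C\alpha\rho_k$. Jensen's inequality, Young's convolution inequality and (6) now give

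$$\begin{aligned}\mathcal B&\le C\Big(\alpha\tau+\alpha\lambda^2T+\alpha^3\tau^2\sum_tE\|m_t\|^2\Big)\\&\le C\Big(1+\alpha\lambda^2T+\alpha^2T+c_0^2\,\alpha\sum_tS_t\Big).\end{aligned}$$

For small $c_0$, the last term is absorbed into the left side of (7). Since $\sum_tS_t\ge\frac T2\min_{t\le T}E\|G_t\|^2$, the upper bound follows.

*Lower bounds: the first two terms.* It suffices to work in dimension one. Without noise, take $f_\theta$ with $\theta^2=\min\{L\Delta,H^2,\epsilon\Delta/(2\alpha T)\}$. Each step has length at most $\alpha\theta/\epsilon$, so $G_t=\theta$ for $t\le T$. This gives $c\min\{1,1/(\alpha T)\}$.

In the remaining instances, $|\zeta_t|\le\sigma:=H/2$ and $|f'|\le\theta\le H/2$. Let $v_t^0$ be the second moment computed from the noise alone. Since $|v_t-v_t^0|\le2H\theta$ and $|m_t-e_t|\le\theta$, there is $K_0=K_0(H,\epsilon)\ge1$ such that

$$|\eta_tm_t-\alpha\Psi(v_t^0)e_t|\le K_0\alpha\theta,\qquad \Psi(v_t^0)\ge1/K_0 . \tag{9}$$

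For $\zeta_t=\sigma r_t$, the sequence $v_t^0$ is deterministic. Lemma 5.5 with $K=K_0$ gives the lower bound $c\alpha$. Both instances belong to (S).

*Lower bounds: the floors.* Put $Z_n=-\sum_{t\le n}\Psi(v_t^0)e_t$. It suffices to find noise and $\mu>0$ such that

$$EZ_n\ge\mu(n-6\tau),\qquad \operatorname{Var}Z_n\le Cn,\qquad \mu^2\tau\le C. \tag{10}$$

Indeed, take $f_\theta$ with $\theta=\min\{\mu/(2K_0),H/2,\sqrt{L\Delta}\}\ge c\mu$. By (9), $\theta x_{n+1}\ge\alpha\theta(Z_n-\mu n/2)$. For small $c_0$, Lemma 5.4 then gives $EG_t^2\ge c\mu^2$ for every $t$.

Under (S), let the $\zeta_t$ be i.i.d., equal to $\sigma$ with probability $1/3$ and to $-\sigma/2$ otherwise. Switching $\zeta_k$ from $-\sigma/2$ to $\sigma$ raises $v_t^0$ by $\frac34\sigma^2(1-\beta_2)\beta_2^{t-k}$. Conditioning on the other noise variables gives

$$E[-\Psi(v_t^0)\zeta_k]\ge c(1-\beta_2)\beta_2^{t-k}.$$

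Summing with weights $w_{t,k}$, and then over $t$, yields $EZ_n\ge c(q/\tau)(n-\tau)$. The same switch changes the $t$th term of $Z_n$ by at most $C(w_{t,k}+(1-\beta_2)\beta_2^{t-k})$, and therefore changes $Z_n$ by at most $C$. By Efron–Stein, (10) holds with $\mu=cq/\tau$. By (8), $\mu^2\ge c\lambda^2$.

Under (M), this instance already suffices when $\beta_1<1/2$, since then $\tau<2$. For $\beta_1\ge1/2$, use Lemma 5.6 with $\beta'=\beta_2$ and

$$\zeta_t=a_tr_t,\qquad a_t=\sigma\sqrt{(2+\chi(N_{t-1}))/3}.$$

This is martingale noise, and

$$v_t^0=\frac{\sigma^2}3\big(2(1-\beta_2^t)+y_{t-1}\big).$$

Hence $v_t^0$ is non-decreasing in each $r_k$, while $a_k\ge\sigma/\sqrt3$ does not depend on $r_k$. Conditioning on the other signs gives

$$E[-\Psi(v_t^0)\zeta_k]\ge cE[y_{t-1}r_k].$$

Since $\sum_{k\le t}w_{t,k}r_k=N_t/\sqrt\tau$, it follows that

$$E[-\Psi(v_t^0)e_t]\ge\frac c{\sqrt\tau}E[y_{t-1}N_t]=\frac{c\beta_1}{\sqrt\tau}\,q_{t-1}.$$

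The two parts of Lemma 5.6 now give (10) with $\mu=cq/\sqrt\tau$. By (8), $\mu^2\ge c\tau\lambda^2$.

In each model, the maximum of the three lower bounds is at least one third of their sum. This completes the proof. ∎
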